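# A SHORT PROOF OF MINIMAX ROBUSTNESS IN DATA FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Geraniotis and Chau that likelihood ratio fusion designed for a least-favorable pair of distributions is minimax robust. As in their work, there are two hypotheses, the observations are conditionally i.i.d., and the sensors send binary messages. The uncertainty classes must have a least-favorable pair, as classes determined by 2-alternating capacities do. The saddle point is exact for block fusion with the "AND" rule, the "OR" rule, or identical sensors. If the two least-favorable distributions differ, it also holds for the cost exponents of block and sequential fusion as the number of sensors grows, with one threshold serving all sensors. The main step is an elementary lower bound on the error probability, obtained by changing one message at a time. It replaces the large deviations estimates of earlier proofs and needs no regularity assumptions.

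## I. INTRODUCTION AND PROBLEM FORMULATION

Data fusion with imprecisely known statistics was studied by Geraniotis and Chau ([1], [2]). Their main result is that the design for the least-favorable pair is a saddle point. In [1] this is stated for a fixed number $K$ of sensors (Propositions 1 and 2), for block fusion as $K\to\infty$ (Proposition 3), and for sequential fusion as $K\to\infty$ (Propositions 4 and 5). For fixed $K$ a monotonicity argument suffices, as shown in greater generality in [3] and [4].

The difficult part is asymptotic: unequal sensors must be shown not to improve the exponent. The simplest earlier proof known to us is that of Tsitsiklis [5] for block fusion, which rests on the bound of Shannon, Gallager and Berlekamp [6]. One minimizes a log-moment generating function, identifies its derivatives with a tilted mean and variance, assumes the variance bounded uniformly over local tests, and applies Chebyshev's inequality. In [1] this method is used twice, for the sample size and for the error probability. Robustness then needs further assumptions and a separate theorem on expected sample sizes. Later studies of large networks, such as [7] and [8], also draw on existing lower bounds. Sharper bounds come from a finer analysis of the tilted log-likelihood ratio [9].

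The present proof makes two simplifications.

1. We tilt the message distribution until the *fusion decision* is a fair coin. A union bound then finds one sensor that can reverse the decision, and the lower bound follows (Lemma 3). No derivative, variance or limit theorem is used.
2. Delay and error are treated as one random variable. It is at least the error made in the first round and at most the number of unfavorable rounds (Lemma 5). No theory of sequential tests is used.

Assumptions (A2)–(A5) of [1] become unnecessary. We have not seen Lemma 3 elsewhere, but its ingredients are classical. The tilted distribution is that of [6], and resampling one coordinate at a time is the hybrid argument familiar from the Efron–Stein inequality [10]. Lemma 1 goes back to Huber [11], Proposition 1 follows the approach of [3], Lemma 2 is known from [5], and Lemma 4 is Chernoff's bound [12]. The idea of summing that bound over rounds is taken from [1].

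Let $\mathcal P_0,\mathcal P_1$ be the uncertainty classes. A pair $(\hat P_0,\hat P_1)\in\mathcal P_0\times\mathcal P_1$ is **least favorable** if some version $\pi$ of $d\hat P_1/d\hat P_0$, with values in $[0,\infty]$, satisfies

$$P_0(\pi>\theta)\le \hat P_0(\pi>\theta),\qquad P_1(\pi>\theta)\ge \hat P_1(\pi>\theta) \tag{1}$$

for all $\theta\ge0$ and $P_m\in\mathcal P_m$. Huber and Strassen [13] proved that such a pair exists when $\mathcal P_m=\{P:P\le v_m\}$ for 2-alternating capacities $v_m$ of total mass one on a Polish space. The statements of [1] concern that pair. We use only its defining property (1).

**Assumption 1 (A1):** Under $H_m$ the observations are i.i.d. across sensors and time, with law $P_m\in\mathcal P_m$. The classes have a least-favorable pair. The priors $p_0,p_1$ are positive, and we put $p=\min(p_0,p_1)$.

This assumption holds throughout. A hat on a probability or cost means evaluation at $(\hat P_0,\hat P_1)$. Without a hat, the pair in $\mathcal P_0\times\mathcal P_1$ is arbitrary.

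In each round, every sensor applies a **local test** to $\bar n$ new observations and sends one bit. Independent randomization is allowed. Write $\alpha,\beta$ for the false alarm and miss probabilities of a local test at the least-favorable pair. A **threshold test** compares $\hat L=\prod_{t=1}^{\bar n}\pi(y_t)$, where $0\cdot\infty=0$, with a level in $[0,\infty]$. It sends 1 above the level, 0 below it, and 1 with a fixed probability at equality. We denote such a test by $\eta$.

The Neyman–Pearson lemma is used in its usual forms. Likelihood ratio tests minimize weighted sums of error probabilities. Threshold tests have $\alpha+\beta\le1$. Any local test can be replaced by a threshold test with the same $\alpha$ and no larger $\beta$.

The fusion center stops after $N\ge1$ rounds with a decision $d\in\{0,1\}$. **Block** fusion is the case $N=1$, and **sequential** fusion is the general case. Let $P_F,P_M$ be the error probabilities of the center, and let $P_e=p_0P_F+p_1P_M$. The asymptotic criteria of [1] are the exponents of

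$$G_K=\sum_{m=0}^1p_mE_m[N]-1+P_e, \tag{2}$$

which equals $P_e$ for block fusion. For a system $S$ specified for every $K$, set

$$J_\infty(S)=\limsup_{K\to\infty}\frac{\ln G_K(S)}K,\qquad \hat J_\infty(S)=\liminf_{K\to\infty}\frac{\ln \hat G_K(S)}K,$$

with $\ln0=-\infty$. These agree with the limits in [1] whenever those exist.

Section II treats block fusion and contains the lower bound. Section III treats sequential fusion. The Appendix covers sequential thresholds that are retuned for each $K$.

## II. ROBUST BLOCK FUSION

### II.A A Fixed Number of Sensors

**Lemma 1:** The actual error probabilities $\alpha',\beta'$ of a threshold test satisfy $\alpha'\le\alpha$ and $\beta'\le\beta$.

**Proof:** Generate the values $\pi(y_t)$ under $P_m$ and under $\hat P_m$ by applying the two quantile functions to the same independent uniform variables. By (1), the actual values are no larger than the least-favorable ones under $H_0$, and no smaller under $H_1$. The probability of sending 1 is nondecreasing in each value. ∎

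A **counting rule** decides $H_1$ when at least $k$ messages equal 1, where $0\le k\le K+1$. The "AND" and "OR" rules are the cases $k=K$ and $k=1$. Let $C_K=c_1P_F+c_2P_M$ with $c_1,c_2>0$.

**Proposition 1:** Assume (A1), and fix one of three families of block systems: arbitrary local tests with "AND" fusion, arbitrary local tests with "OR" fusion, or a common local test with arbitrary fusion. Let $\hat S$ minimize $\hat C_K$ among the members that use threshold tests and a counting rule. Then every $S$ in the family satisfies

$$C_K(\hat S)\le\hat C_K(\hat S)\le\hat C_K(S). \tag{3}$$

**Proof:** With a counting rule, the cost is nondecreasing in each local error probability. Lemma 1 therefore gives the first inequality.

For the second, we may suppose that $S$ uses a counting rule. Indeed, in the third family, label the messages so that $\alpha+\beta\le1$. Their likelihood ratio is then nondecreasing in the number of ones, so a counting rule is optimal. Now replace each local test by a threshold test with the same $\alpha$ and no larger $\beta$. This does not increase $\hat C_K$, and the resulting cost is at least $\hat C_K(\hat S)$. ∎

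### II.B A Growing Number of Sensors

From now on let $\hat P_0\ne\hat P_1$. This is implicit in the asymptotic results of [1], since otherwise $\hat P_e$ cannot tend to zero. For a local test $D$ and $0<s<1$, define

$$z_D(s)=\alpha^{1-s}(1-\beta)^s+(1-\alpha)^{1-s}\beta^s,\qquad \rho(D)=\inf_{0<s<1}z_D(s).$$

The arithmetic–geometric mean inequality gives $z_D(s)\le1$, with equality exactly when $\alpha+\beta=1$. As in [1], let $\hat\eta$ minimize $\rho$ among threshold tests, and put $r=\rho(\hat\eta)$.

**Remark 1:** The minimizers $\hat\eta$ and $\hat S$, taken as given in [1], do exist. Threshold tests are nested, so $\alpha$ and $1-\beta$ are 1-Lipschitz functions of their sum, which ranges over $[0,2]$. Their error pairs thus form a compact set. The cost $\hat C_K$ is polynomial in these pairs. Also, $\rho$ is lower semicontinuous: if each of $\alpha,1-\alpha,\beta,1-\beta$ keeps at least a fraction $1-\epsilon$ of its value, so does $\rho$.

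**Lemma 2:** Every local test satisfies $z_D(s)\ge r$ for $0<s<1$. Moreover, $r<1$.

**Proof:** Relabeling the messages preserves $z_D$, so let $\beta\le1-\alpha$. For fixed $\alpha$, the expression $z_D(s)$ is concave in $\beta$ and largest at $1-\alpha$. It is therefore nondecreasing on $[0,1-\alpha]$, and the Neyman–Pearson replacement cannot increase it. Finally, some test has $\alpha+\beta\neq1$ because $\hat P_0\ne\hat P_1$. ∎

The next lemma is the main step.

**Lemma 3:** Let $f_m(u)=\prod_{i=1}^Kf_{im}(u_i)$, $m=0,1$, be product distributions on $\{0,1\}^K$. Suppose that $\rho\in[0,1]$ and

$$z_i(s):=\sum_{l=0}^1f_{i0}(l)^{1-s}f_{i1}(l)^s\ge\rho\qquad(1\le i\le K,\ 0<s<1).$$

Then every $\phi:\{0,1\}^K\to\{0,1\}$ satisfies

$$\max\{f_0(\phi=1),\,f_1(\phi=0)\}\ge\frac{\rho^{K+1}}{4K}. \tag{4}$$

**Proof:** We may suppose that all $f_{im}(l)$ are positive. Otherwise replace them by $(1-\epsilon)f_{im}(l)+\epsilon/2$, replace $\rho$ by $(1-\epsilon)\rho$, and let $\epsilon\to0$ at the end. We may also suppose that both probabilities in (4) are below $1/2$.

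Put $q_i=f_{i0}^{1-s}f_{i1}^s/z_i(s)$ and $q=\prod_iq_i$. As $s$ runs from 0 to 1, the distribution $q$ moves continuously from $f_0$ to $f_1$. Hence we can fix $s\in(0,1)$ with $q(\phi=1)=1/2$.

Draw $U,V$ independently from $q$, and turn $U$ into $V$ one coordinate at a time. With probability $1/4$, the value of $\phi$ starts at 1 and ends at 0. So for some $j$, step $j$ changes $\phi$ from 1 to 0 with probability at least $1/(4K)$. Just before that step, the vector has law $q$ and is independent of $V_j$. Writing $u'$ for $u$ with bit $j$ reversed, we obtain

$$\frac1{4K}\le\sum_{u:\ \phi(u)=1,\ \phi(u')=0}q(u)\,q_j(u'_j). \tag{5}$$

Each term has $K+1$ normalizing denominators, all at least $\rho$. Also, $f_1(u)f_{j1}(u'_j)=f_1(u')f_{j1}(u_j)\le f_1(u')$. Thus

$$
\begin{aligned}
\rho^{K+1}q(u)\,q_j(u'_j)&\le[f_0(u)f_{j0}(u'_j)]^{1-s}\,[f_1(u)f_{j1}(u'_j)]^s\\
&\le(1-s)f_0(u)+s f_1(u').
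\end{aligned}
$$

Sum over the vectors in (5). Since $u\mapsto u'$ is injective,

$$\frac{\rho^{K+1}}{4K}\le(1-s)f_0(\phi=1)+sf_1(\phi=0).\qquad∎$$

For the upper bound, let all sensors use a threshold test $\eta$ with $\rho(\eta)<1$. The design likelihood ratios of its messages satisfy

$$\ell(0)=\frac{\beta}{1-\alpha}<1<\frac{1-\beta}{\alpha}=\ell(1).$$

Let $\Lambda_n$ be the product of $\ell$ over the $Kn$ messages of the first $n$ rounds. By Lemma 1, the value $\ell=\infty$ has probability zero under $H_0$, and $\ell=0$ has probability zero under $H_1$. So $\Lambda_n$ is defined almost surely. Messages of probability zero are omitted from expectations.

**Lemma 4:** If $\rho=\rho(\eta)<1$ and $0<t<\infty$, then

$$P_0(\Lambda_n>t)\le\max(1,1/t)\,\rho^{Kn},\qquad P_1(\Lambda_n\le t)\le\max(1,t)\,\rho^{Kn}. \tag{6}$$

**Proof:** For $0<s<1$, the function $\ell^s$ is increasing and $\ell^{s-1}$ is decreasing. Lemma 1 gives

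$$E_0\ell^s\le\hat E_0\ell^s=z_\eta(s),\qquad E_1\ell^{s-1}\le\hat E_1\ell^{s-1}=z_\eta(s).$$

By independence and Markov's inequality, the two probabilities are at most $t^{-s}z_\eta(s)^{Kn}$ and $t^{1-s}z_\eta(s)^{Kn}$. Bound the powers of $t$ as in (6), and take the infimum over $s$. ∎

**Proposition 2:** Assume (A1) and $\hat P_0\ne\hat P_1$. Let $\hat S$ use $\hat\eta$ at every sensor and decide $H_1$ when $\Lambda_1>t$, for any fixed $t\in(0,\infty)$. Then every block system $S$ satisfies

$$J_\infty(\hat S)\le\hat J_\infty(\hat S)=\ln r\le\hat J_\infty(S). \tag{7}$$

**Proof:** Lemmas 2 and 3 give $\hat P_e(S)\ge p\,r^{K+1}/(4K)$ for every $S$, including $\hat S$. If the center randomizes, apply them conditionally on its random choices. Lemma 4 gives $P_e(\hat S)\le\max(t,1/t)\,r^K$ for every pair, including the least-favorable one. Take logarithms, divide by $K$, and let $K\to\infty$. ∎

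## III. ROBUST SEQUENTIAL FUSION WITH MANY SENSORS

Fix $0<A<1<B<\infty$. Now let $\hat S$ use $\hat\eta$ at every sensor and a sequential probability ratio test (SPRT) at the center. The center continues while $A<\Lambda_n<B$, decides $H_0$ when $\Lambda_n\le A$, and decides $H_1$ when $\Lambda_n\ge B$.

A competing system $S$ may use any local tests, stopping rule and final decision. These may depend on $K$, and the local tests may vary with the sensor and the round.

**Lemma 5:** For every $K$ and every sequential system $S$,

$$\hat G_K(S)\ge\frac{p\,r^{K+1}}{4K},\qquad G_K(\hat S)\le\Big(\frac{p_0}A+p_1B\Big)\frac{r^K}{1-r^K}. \tag{8}$$

**Proof:** Put $W_m=N-1+\mathbf 1\{d\ne m\}$, with $W_m=\infty$ if $N=\infty$. Then $G_K=\sum_mp_mE_mW_m$.

For the lower bound, condition on any random choices of the center. Let $\phi=d$ if $N=1$, and let $\phi=0$ otherwise. This is a function of the first $K$ messages. If $\phi\ne m$, the center either errs or takes a second round, so

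$$W_m\ge\mathbf 1\{\phi\ne m\}.$$

Lemmas 2 and 3 now give the first inequality.

For $\hat S$, define $\Lambda_n$ for all $n$ as though sampling never ended. Every round $n<N$ has $\Lambda_n>A$, and so does round $N$ if $d=1$. This observation and its counterpart for $B$ give

$$W_0\le\sum_{n\ge1}\mathbf 1\{\Lambda_n>A\},\qquad W_1\le\sum_{n\ge1}\mathbf 1\{\Lambda_n<B\}.$$

Take expectations, apply (6), and sum the geometric series. ∎

The main result follows. It contains Propositions 4 and 5 of [1].

**Proposition 3:** Assume (A1) and $\hat P_0\ne\hat P_1$. For any fixed $0<A<1<B<\infty$, every pair in $\mathcal P_0\times\mathcal P_1$, and every sequential system $S$,

$$J_\infty(\hat S)\le\hat J_\infty(\hat S)=\ln r\le\hat J_\infty(S). \tag{9}$$

Moreover, a common sensor threshold is asymptotically optimal:

$$\lim_{K\to\infty}\frac1K\ln\inf_S\hat G_K(S)=\lim_{K\to\infty}\frac1K\ln\hat G_K(\hat S)=\ln r. \tag{10}$$

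**Proof:** Both bounds in (8) have exponent $\ln r$. The first holds for every system and the second for every pair, which gives the outer inequalities in (9). Both $\inf_S\hat G_K(S)$ and $\hat G_K(\hat S)$ lie between the bounds, which gives (10) and the equality in (9). ∎

**Remark 2:** Since $\hat S$ is an SPRT system with equal thresholds, (10) also holds when the infimum is restricted to SPRT systems, with either equal or unequal sensor thresholds.

## IV. CONCLUSION

The saddle point results of [1] for conditionally i.i.d. observations and binary messages hold without that paper's assumptions (A2)–(A5). For a fixed number of sensors they follow from monotonicity. For distinct least-favorable distributions, the asymptotic results follow from Markov's inequality and the single estimate (4). The argument also gives the explicit bounds (8), which are valid for every number of sensors.

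## APPENDIX

Proposition 3 shows that every fixed pair $(A,B)$ is optimal for the exponent. The "optimal thresholds" of [1] could also be understood as chosen anew for each $K$. We show that (9) holds under that reading too.

Let $S^*$ use a common threshold test $\eta_K$ and an SPRT with $0<A_K<1<B_K<\infty$. Suppose that $K^{-1}\ln\hat G_K(S^*)\to\ln r$. By Remark 2, this includes thresholds that minimize $\hat G_K$. Only the inequality $J_\infty(S^*)\le\ln r$ needs proof.

Write $\rho=\rho(\eta_K)$. The lower bound argument of Lemma 5 gives $\hat G_K(S^*)\ge p\rho^{K+1}/(4K)$. Since $\rho\ge r$, it follows that $\rho\to r<1$. Take $K$ large enough that $\rho<1$ and $\delta:=\hat G_K(S^*)/p<1$.

Let $a_n=P_0(\Lambda_1>A_K,\dots,\Lambda_n>A_K)$, so that $E_0W_0\le\sum_{n\ge1}a_n$. The event $\Lambda_1>A_K$ is given by a counting rule and forces $W_0\ge1$. Hence, by Lemma 1,

$$a_1\le\hat P_0(\Lambda_1>A_K)\le\delta.$$

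If $\Lambda_n\le1$ and $\Lambda_{n+1}>A_K$, the factor contributed by round $n+1$ exceeds $A_K$. Independence and (6) therefore give

$$a_{n+1}\le\delta a_n+P_0(\Lambda_n>1)\le\delta a_n+\rho^{Kn}.$$

Summing over finitely many $n$ and passing to the limit yields

$$E_0W_0\le\frac1{1-\delta}\Big(\delta+\frac{\rho^K}{1-\rho^K}\Big).$$

The same bound holds for $E_1W_1$, using the events $\Lambda_n<B_K$ and the estimate $P_1(\Lambda_n\le1)\le\rho^{Kn}$. Both $\delta$ and $\rho^K$ have exponent $\ln r$, so $J_\infty(S^*)\le\ln r$. ∎
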